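# Optimal Recognition Algorithms with Representative Sets under the Sliding Check with Arbitrary Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-class algorithms that vote with nonnegative weights over admissible conjunctions of binary features are considered. Zhuravlev found the maximum of the sliding check functional when objects are withdrawn one at a time. Here the maximum is found for arbitrary withdrawn blocks, with conjunctions and weights optimized for each block; this includes the independent check. A block splits in polynomial time into objects that are never recognized, objects that can always be recognized, and independent cores. An optimal algorithm is constructed in time exponential only in the size of the largest core, and at least half of the optimum is attained in polynomial time. Under the exponential time hypothesis, the exponential dependence is necessary. The constant 1/2 is best possible unless P = NP: it is NP-hard to distinguish blocks that admit an error-free algorithm from blocks on which no algorithm has accuracy above $1/2+\varepsilon$. Unless NP = ZPP, no polynomial procedure can guarantee to exceed the size of the larger class of an $r$-object block by $r^{\varepsilon}$, even when an error-free algorithm exists.

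## 1. DEFINITIONS, NOTATION, AND THE PROBLEM

Let $Z$ be a table of distinct vertices of the cube $E^n=\{0,1\}^n$, each belonging to one of two classes $K_1$ and $K_2$. A *block* is a nonempty proper subset $T\subset Z$. When $T$ is withdrawn, its elements are called *control objects*, and those of $Z\setminus T$ are called *training objects*. We write
$$T_c=T\cap K_c,\qquad m_c=|T_c|\quad(c=1,2),\qquad r=|T|.$$

The training objects determine a family of algorithms with representative sets [1, 2], described in Section 2. A set $R\subseteq T$ is *recognizable* if one algorithm of this family classifies all its objects correctly. For $D\subseteq T$, let $\operatorname{opt}(D)$ be the largest size of a recognizable subset of $D$; the training set is still $Z\setminus T$.

A *check scheme* is a list $\mathcal T$ of blocks. An algorithm is chosen for every block, and the functional $\varphi$ is the overall fraction of correct answers. Thus,
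$$\max\varphi=\sum_{T\in\mathcal T}\operatorname{opt}(T)\Big/\sum_{T\in\mathcal T}|T|.\tag{1}$$
The list of all one-element blocks gives the usual sliding check, and a single block gives the independent check. As in [1], the optimization may use the classes of the control objects. We make no claims about accuracy outside $Z$.

Zhuravlev proved that, for one-element blocks, the maximum is the fraction of nonisolated objects [1, Theorems 1 and 2 and their corollary]. For a larger block, he showed that two kinds of objects can be eliminated [1, Proposition 2 and Theorem 3]. There remained the choice of the disjunctive normal forms (DNFs) and of a consistent subsystem of bilinear inequalities, with no guarantee on the result. The choice of weights was also studied in [3, 4], and other ways of combining conjunctions in [5].

Theorems 1 and 2 below solve problem (1) for every scheme and contain the cited value of the maximum and both eliminations. Theorems 3–5 show that the resulting procedures cannot be substantially improved under standard complexity assumptions.

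The closest lower bounds we know concern other models. For explicitly given linear inequalities, half of the optimum is attainable [6], and it is NP-hard to distinguish accuracy $1-\varepsilon$ from accuracy $1/2+\varepsilon$ [7–9]. In that problem, the error-free case is solved by linear programming. The gap between $1$ and $1/2+\varepsilon$ is known to be hard for classifiers composed of a bounded number of conjunctions or halfspaces [10, 11]. In Theorems 4 and 5, an error-free algorithm exists, and neither the number nor the ranks of the conjunctions are restricted. We have found no earlier result of this kind for representative sets.

## 2. THE FAMILY OF ALGORITHMS

The interval of an elementary conjunction $Q$ is denoted by $N_Q$, and $Q$ is said to *cover* its points. The empty conjunction is allowed. For a nonempty $X\subseteq E^n$, let $[X]$ be the smallest interval containing $X$. It is obtained by fixing the coordinates that are constant on $X$.

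A conjunction, or its interval, is *admissible for $K_c$* if it covers a training object of $K_c$ and no training object of the other class. We then call $K_c$ the class of the conjunction.

An algorithm is given by two DNFs $\mathcal D_1,\mathcal D_2$ and by nonnegative weights $W(Q)$ of conjunctions and $W(a)$ of training objects. The DNF $\mathcal D_c$ consists of conjunctions admissible for $K_c$ and covers all training objects of $K_c$. The estimates are
$$\Gamma_c(x)=\sum_{Q\in\mathcal D_c}Q(x)\,W(Q)\sum_{a\in N_Q\cap(Z\setminus T)}W(a).$$
An object $x\in T_c$ is recognized if its *margin* $\Delta(x)=\Gamma_c(x)-\Gamma_{3-c}(x)$ is positive.

For an admissible $Q$ and $x\in T$, put $\sigma_Q(x)=Q(x)$ if their classes agree, and $\sigma_Q(x)=-Q(x)$ otherwise.

**Proposition 1.** *The margins on $T$ produced by the algorithms of the family are exactly the functions*
$$\Delta(x)=\sum_Q w_Q\,\sigma_Q(x),\qquad w_Q\ge 0,\tag{2}$$
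*where $Q$ ranges over the admissible conjunctions.*

**Proof.** Given an algorithm, take $w_Q=W(Q)\sum_a W(a)$, where the sum is over the training objects in $N_Q$. Conversely, given $w$, put $W(a)=1$ and divide $w_Q$ by the number of training objects in $N_Q$ to obtain $W(Q)$. Complete the DNFs with the one-point intervals of the training objects. These cover no control objects. ∎

From now on, an algorithm is specified by the vector $w$. For $R\subseteq T$, let $\mathcal Q(R)$ consist of the admissible conjunctions with intervals $[\{a\}\cup U]$, where $a$ is a training object and $U$ is a nonempty subset of $R$ lying in the class of $a$.

**Proposition 2.** *A set $R$ is recognizable if and only if the system*
$$\sum_{Q\in\mathcal Q(R)}w_Q\,\sigma_Q(x)\ge1\quad(x\in R),\qquad w\ge0\tag{3}$$
*is consistent. In that case, it has an integer solution with at most $|R|$ nonzero components, each of bit length polynomial in $|R|$.*

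**Proof.** Sufficiency follows from Proposition 1. Suppose that $w$ recognizes $R$. For a conjunction $Q$ of class $K_c$, put $U=N_Q\cap R\cap K_c$. If $U$ is empty, delete $Q$. Otherwise, choose a training object $a\in N_Q$ and transfer the weight of $Q$ to $[\{a\}\cup U]\subseteq N_Q$. No margin on $R$ decreases, and scaling gives (3).

A vertex of the polyhedron (3) has at most $|R|$ nonzero components. The coefficients are $0,\pm1$, so Cramer's rule and multiplication by the common denominator give the required solution. ∎

## 3. OPTIMIZATION FOR AN ARBITRARY CHECK SCHEME

Fix a block $T$.

**Definition 1.** A training object $a$ is a *support* of $x\in T$ if they belong to the same class and $[a,x]$ is admissible. An object without supports is *isolated*. The set of isolated objects is denoted by $I=I(T)$.

We introduce a directed graph on $T\setminus I$. For objects $x,y$ of different classes, draw an arc $x\to y$ if some conjunction admissible for the class of $x$ covers both. Equivalently, $[a,x,y]$ is admissible for some training object $a$ of the class of $x$.

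**Definition 2.** Let $D\subseteq T\setminus I$. An object $x\in D$ is *free in $D$* if it has a support $a$ such that $[a,x]$ contains no object of $D$ from the other class. A nonempty set $D$ is *irreducible* if it has no free objects and induces a strongly connected graph. The inclusion-maximal irreducible sets are called *cores*.

An irreducible set meets both classes. An object free in $D$ is free in every subset of $D$ containing it. Hence the union of two intersecting irreducible sets is irreducible, and the cores are pairwise disjoint. Let $\mathcal C=\mathcal C(T)$ be the set of cores, and let $P$ be the set of nonisolated objects lying in no core.

**Theorem 1.** *A set $R\subseteq T$ is recognizable if and only if $R\cap I=\varnothing$ and $R\cap C$ is recognizable for every core $C$. In particular,*
$$\operatorname{opt}(T)=|P|+\sum_{C\in\mathcal C}\operatorname{opt}(C).\tag{4}$$
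*The sets $I$ and $P$ and all the cores can be found in time polynomial in $n$ and $|Z|$.*

**Proof.** A recognized object $x$ is covered by an admissible conjunction of its own class. Any training object covered by this conjunction is a support of $x$, so $x\notin I$. Subsets of recognizable sets are recognizable. This proves necessity.

Apply the following procedure to $D=T\setminus I$. If $D$ is empty or irreducible, stop. Otherwise, perform one of two steps.

(a) If some $x$ is free in $D$, put $D'=D\setminus\{x\}$ and $D''=\{x\}$, and continue with $D'$.

(b) If no object is free, $D$ is not strongly connected. Partition it into nonempty sets $D',D''$ with no arc from $D''$ to $D'$, and continue with both.

An irreducible subset of $D$ cannot contain the object removed in (a), and it cannot meet both parts in (b). Therefore, each core lies in an irreducible set at which the procedure stops, and it equals that set by maximality. Conversely, each nonempty terminal set lies in a core. The terminal sets are disjoint, so the nonempty ones are exactly the cores. The objects removed in (a) form $P$.

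There are at most $2r$ steps. Supports, arcs, and free objects are found by testing points for membership in intervals $[a,x]$ and $[a,x,y]$. Thus, the procedure is polynomial.

Now suppose that a recognizable subset $R_C$ of every core is given, and put $R^*=P\cup\bigcup_C R_C$. For each set $D$ occurring in the procedure, we construct an integer vector $w$ with two properties:

- all margins on $R^*\cap D$ are at least 1;
- every conjunction of positive weight covers an object of $D$ from its own class.

For the empty set, take $w=0$. For a core $C$, take an integer solution of (3) for $R_C$.

Consider a step, and let $w'$ be the vector constructed for $D'$. In case (b), let $w''$ be the vector for $D''$. In case (a), let $w''$ assign weight 1 to an interval $[a,x]$ witnessing that $x$ is free. In both cases, no conjunction of $w''$ covers an object of $D'$ from the opposite class. In (a), this is the definition of a free object. In (b), such a conjunction would give an arc from $D''$ to $D'$.

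Writing $\|w\|$ for the sum of the components, put
$$w=w'+(1+\|w'\|)\,w''.\tag{5}$$
The margins on $R^*\cap D'$ do not decrease. The margins on $R^*\cap D''$ are at least $(1+\|w'\|)-\|w'\|=1$. The second property is also preserved. Hence $R^*$ is recognizable, which proves sufficiency and (4). ∎

Step (a) is the correction used in [1, Theorem 3 and Section 5], and it is also the greedy step in the construction of decision lists [12]. Theorem 1 shows that, together with (b), it gives an exact decomposition that does not depend on the order of the steps. In the notation of [1], we have $\mathcal M_2=I$ and $\mathcal M_1\subseteq P$. Indeed, $\mathcal M_1$ consists of the objects $x$ having a support $a$ for which $[a,x]$ contains no control object of the other class.

**Theorem 2.** *Let $\kappa$ be the largest size of a core, with $\kappa=0$ if there are no cores.*

(i) *An algorithm recognizing $\operatorname{opt}(T)$ objects can be constructed in time $2^{O(\kappa)}\operatorname{poly}(n,|Z|)$.*

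(ii) *In polynomial time, one can construct an algorithm recognizing at least*
$$|P|+\sum_{C\in\mathcal C}\max\{|C\cap K_1|,|C\cap K_2|\}\ \ge\ \frac{\operatorname{opt}(T)+|P|}{2}\tag{6}$$
*objects. If $I=\varnothing$, this number is at least $\max(m_1,m_2)$.*

*Both algorithms have at most $r$ conjunctions of positive weight.*

**Proof.** For (i), solve (3) for every subset of every core $C$, and let $R_C$ be a largest recognizable subset. Apart from nonnegativity, each system has at most $\kappa$ inequalities, and it has at most $|Z|2^\kappa$ variables. A vertex solution is found by polynomial linear programming.

For (ii), let $R_C$ be the larger of $C\cap K_1$ and $C\cap K_2$. It is recognized by giving unit weight to one admissible interval $[a,x]$ for each $x\in R_C$, where $a$ is a support of $x$.

In either case, combine the solutions by (5). Since
$$1+\|w\|=(1+\|w'\|)(1+\|w''\|),$$
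the bit lengths remain polynomial. A core contributes at most $|R_C|$ conjunctions, and an object of $P$ contributes one. Inequality (6) follows from (4) and $\operatorname{opt}(C)\le|C|$. The left side of (6) is at least the number of nonisolated control objects of either class. ∎

**Corollary.** *For every check scheme,*
$$\max\varphi=1-\frac{\sum_{T\in\mathcal T}\Bigl(|I(T)|+\sum_{C\in\mathcal C(T)}\bigl(|C|-\operatorname{opt}(C)\bigr)\Bigr)}{\sum_{T\in\mathcal T}|T|}.\tag{7}$$
*If all cores have $O(\log|Z|)$ objects, the optimal algorithms can be found in time polynomial in $n$, $|Z|$, and $|\mathcal T|$.*

A one-element block has no cores. For the usual sliding check, (7) therefore becomes Zhuravlev's formula $1-(p+d)/(k+l)$, where $k+l=|Z|$ and $p+d$ is the number of isolated objects. In [1], one pair of DNFs admissible for the whole table serves for all withdrawals. We see that rebuilding the DNFs and weights after each withdrawal does not increase this maximum.

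For two-element blocks, the formula is also explicit. If $\{x,y\}$ is a core, every conjunction of the class of $x$ that covers $x$ also covers $y$, and conversely. Hence $\Delta(x)+\Delta(y)\le0$, and each core contributes exactly 1 to the numerator in (7).

## 4. TABLES WITH PRESCRIBED ADMISSIBLE CONJUNCTIONS

To show that Theorem 2 is sharp, we need tables whose admissible conjunctions are known in advance. The following construction develops the encoding of graphs by examples due to Pitt and Valiant [13].

Let $T=T_1\cup T_2$ be an abstract finite set divided into two classes. A *rule* $\rho$ of class $c$ consists of a set $V_\rho\subseteq T_{3-c}$ and a list of nonempty *forbidden* subsets of $T_c$. A set $U\subseteq T_c$ is *allowed* for $\rho$ if it contains no forbidden subset.

Given a nonempty list of rules, introduce one feature for each element of $T$ and one for each rule. Identify a vertex of the cube with the set of its unit features. The table consists of the following distinct objects:

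- for each $z\in T$, the control object $\{z\}$, again denoted by $z$;
- for each rule $\rho$ of class $c$, the training object $a_\rho=\{\rho\}\cup V_\rho$ of $K_c$;
- for each such rule and each of its forbidden sets $F$, the training object $a_\rho\cup F$ of $K_{3-c}$.

For an allowed $U$, let $Q(\rho,U)$ be the conjunction whose interval consists of all subsets of $a_\rho\cup U$.

**Proposition 3.** *The conjunction $Q(\rho,U)$ is admissible for the class of $\rho$, and the control objects it covers are exactly those of $U\cup V_\rho$. Every algorithm can be replaced, without decreasing any margin, by one in which only these conjunctions have positive weights.*

**Proof.** The interval of $Q(\rho,U)$ contains $a_\rho$. It contains no training object of another rule $\rho'$, because the feature $\rho'$ is zero on it. It contains no $a_\rho\cup F$, because $U$ is allowed. The statement about control objects is immediate.

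Let $Q$ be any conjunction admissible for $K_c$, and put $U=N_Q\cap T_c$. If $U$ is empty, $Q$ can be deleted. Otherwise, take $z\in U$ and a training object of $K_c$ in $N_Q$.

This training object cannot be $a_\rho\cup F$ for a rule $\rho$ of class $3-c$. Indeed, we would have $z\notin F$, so
$$(a_\rho\cup F)\cap\{z\}\subseteq a_\rho\subseteq a_\rho\cup F\cup\{z\}.$$
Then $N_Q$ would contain the object $a_\rho$ of the other class.

Thus, $N_Q$ contains $a_\rho$ for a rule $\rho$ of class $c$. Since $a_\rho\cap\{z\}=\varnothing$, it contains all subsets of $a_\rho\cup U$. By admissibility, $U$ is allowed for $\rho$. Moreover, $Q$ covers $V_\rho$. Transferring its weight to $Q(\rho,U)$ decreases no margin. ∎

**Example 1.** Let $z_1,\dots,z_r$ alternate between the classes. Take one rule for each $z_i$. It has the class of $z_i$, forbids all other singletons of that class, and has $V=\{z_{i+1}\}$, with $V=\varnothing$ for $i=r$. Then $\mathcal M_1=\{z_r\}$. On the other hand, $P=T$, since the object of largest index in any nonempty set is free in it.

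**Example 2.** Let $T_1=\{x,x'\}$ and $T_2=\{y\}$. Take a rule of class 1 with $V=\{y\}$ and two rules of class 2 with $V=\{x\}$ and $V=\{x'\}$, and forbid nothing. Give weight 3 to the conjunction covering $x,x',y$, and weight 2 to each of the two conjunctions of class 2 with $U=\{y\}$. All three margins equal 1. If only intervals $[a,z]$ joining control objects to their supports are used, the margins sum to zero. Thus, these intervals, which suffice for $r\le2$ by Section 3, no longer suffice for $r=3$.

Let $\alpha(G)$ and $\chi(G)$ denote the independence number and the chromatic number of a graph. Under the exponential time hypothesis, $\alpha(G)$ cannot be computed for $N$-vertex graphs in time $2^{o(N)}$ [14].

**Theorem 3.** *Under the exponential time hypothesis, $\operatorname{opt}(T)$ cannot be computed in time $2^{o(r)}\operatorname{poly}(n,|Z|)$. In particular, $O(\kappa)$ cannot be replaced by $o(\kappa)$ in Theorem 2(i).*

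**Proof.** For each vertex $v$ of an $N$-vertex graph $G$, introduce objects $x_v\in T_1$ and $y_v\in T_2$ and two rules. The first has class 1, has $V=\{y_u:u\sim v\}$, and forbids all $\{x_u\}$ with $u\ne v$. The second has class 2, has $V=\{x_v\}$, and forbids all $\{y_u\}$ with $u\ne v$. By Proposition 3, it suffices to consider the margins
$$\Delta(x_v)=p_v-q_v,\qquad \Delta(y_v)=q_v-\sum_{u\sim v}p_u,\qquad p_v,q_v\ge0.$$

If $u\sim v$ and all four corresponding objects are recognized, then $p_v>q_v>p_u>q_u>p_v$, which is impossible. Hence $\operatorname{opt}(T)\le N+\alpha(G)$.

Given an independent set, put $(p_v,q_v)=(2,1)$ on it and $(p_v,q_v)=(0,2N+1)$ outside it. Then every $y_v$ is recognized, as is every $x_v$ with $v$ in the set. Thus, $\operatorname{opt}(T)=N+\alpha(G)$, while $r=2N$. ∎

## 5. THE ACCURACY ATTAINABLE IN POLYNOMIAL TIME

We now show that Theorem 2(ii) is sharp even when an error-free algorithm is known to exist. Two published results are used.

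(A) *For some $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic* [15].

(B) *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^\delta$ from those with $\alpha(G)\le N^\delta$.* This is the gap given by the reduction of Feige and Kilian [16], as derandomized by Zuckerman [17].

Fix a graph $G$ and positive integers $s$ and $L$, and put $h=s+1$. A *word* is an element of $\{1,\dots,h\}^L$. Each object $y\in T_2$ carries a word $u(y)$. Each object $x\in T_1$ carries a word $u(x)$, a position $j(x)\in\{1,\dots,L\}$, and a vertex $v(x)$ of $G$. These data will be chosen later, and different objects may carry the same data.

There is one rule of class 2. It has $V=T_1$ and no forbidden sets. For each position $j$ and letter $i$, there is a rule $(j,i)$ of class 1 with
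$$V_{(j,i)}=\{y\in T_2:u_j(y)=i\}.$$
It forbids

- the singletons $\{x\}$ with $j(x)\ne j$ and $u_j(x)\ne i$;
- the pairs $\{x,x'\}$ with $j(x)=j(x')=j$ and $v(x)\sim v(x')$.

Consider the table constructed from these rules in Section 4. Its size is polynomial in $r$, $L$, and $h$.

**Proposition 4.** *If $\chi(G)\le s$, then $\operatorname{opt}(T)=r$.*

**Proof.** Fix a proper coloring with $s$ colors. For each rule $(j,i)$ and each color, the set
$$U=\{x:j(x)\ne j,\ u_j(x)=i\}\cup\{x:j(x)=j,\ v(x)\text{ has this color}\}$$
is allowed. Add 1 to the weight of $Q((j,i),U)$.

Every $y\in T_2$ receives $s$ votes for $K_1$ from each position, so $\Gamma_1(y)=sL$. Every $x\in T_1$ receives $h$ votes from position $j(x)$ and $s$ votes from each other position, so $\Gamma_1(x)=sL+1$. It remains to give weight $sL+1/2$ to the conjunction of class 2 with $U=T_2$, which covers all of $T$. ∎

For the opposite bound, call a set of words a *threshold set* if it has the form
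$$H=\Bigl\{u:\sum_{j=1}^L W_{j,u_j}>\theta\Bigr\}\tag{8}$$
with real $W_{j,i}$ and $\theta$. For a word $b$ and an object $x\in T_1$, let $u^b(x)$ be the word $u(x)$ with the letter in position $j(x)$ replaced by $b_{j(x)}$. Put
$$\Lambda=\max_{H,b}\Bigl(\bigl|\{x\in T_1:u^b(x)\in H\}\bigr|-\bigl|\{y\in T_2:u(y)\in H\}\bigr|\Bigr),\tag{9}$$
where $H$ ranges over the threshold sets. Let $\beta$ be the largest number of objects of $T_1$ that have the same position and no two of which carry adjacent vertices.

**Proposition 5.** *For every graph $G$,*
$$\operatorname{opt}(T)\le m_2+\Lambda+Lh\beta.\tag{10}$$

**Proof.** By Proposition 3, it suffices to consider an algorithm using only the conjunctions $Q(\rho,U)$. Let $W_{j,i}$ be the total weight of the conjunctions of rule $(j,i)$, and let $\theta$ be the total weight of those of class 2. Define $H$ by (8), and choose $b_j$ so that $W_{j,b_j}=\max_iW_{j,i}$.

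For $y\in T_2$, we have $\Gamma_1(y)=\sum_jW_{j,u_j(y)}$ and $\Gamma_2(y)\le\theta$. Hence $y$ is not recognized if $u(y)\in H$.

For $x\in T_1$, let $g(x)$ be the part of $\Gamma_1(x)$ contributed by the rules with position $j(x)$. Then $\Gamma_2(x)=\theta$, and the forbidden singletons give
$$\Gamma_1(x)\le g(x)+\sum_{j\ne j(x)}W_{j,u_j(x)}.\tag{11}$$

Because of the forbidden pairs, a conjunction of rule $(j,i)$ covers at most $\beta$ objects $x$ with $j(x)=j$. Therefore,
$$\sum_{x:\,j(x)=j}g(x)\le\beta\sum_iW_{j,i}\le\beta h\,W_{j,b_j}.$$
At most $\beta h$ of these objects satisfy $g(x)>W_{j,b_j}$; if $W_{j,b_j}=0$, none do. Over all positions, there are at most $Lh\beta$ such exceptions. By (11), any other object $x$ can be recognized only if $u^b(x)\in H$.

Adding the bounds for the two classes gives (10). ∎

**Proposition 6.** *Let $0<\eta\le1$ and $L\ge2h/\eta$, and fix a word $b$. Choose a word $u$ and a position $j$ uniformly and independently, and obtain $u^*$ from $u$ by replacing $u_j$ with $b_j$. Then, for every set of words $H$,*
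$$\Pr(u^*\in H)\le(1+\eta)\Pr(u\in H)+\tau,\qquad \tau=\exp\Bigl(-\frac{\eta^2L}{12h}\Bigr).\tag{12}$$

**Proof.** Let $\nu(z)$ be the number of positions in which a word $z$ agrees with $b$. We have
$$\Pr(u^*=z)=\frac{h\,\nu(z)}{L}\,h^{-L}.$$
Hence the words of $H$ with $\nu(z)\le(1+\eta)L/h$ contribute at most $(1+\eta)\Pr(u\in H)$.

Since $\nu(u^*)\le\nu(u)+1$ and $1\le\eta L/(2h)$, the inequality $\nu(u^*)>(1+\eta)L/h$ implies $\nu(u)>(1+\eta/2)L/h$. The variable $\nu(u)$ is binomial with mean $L/h$. By Chernoff's inequality, the last event has probability at most $\tau$. ∎

**Theorem 4.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish pairs $(Z,T)$ with $\operatorname{opt}(T)=r$ from pairs with $\operatorname{opt}(T)\le(1/2+\varepsilon)r$. Deciding whether an error-free algorithm exists is NP-complete.*

**Proof.** We first amplify (A) by the standard consistency graph and graph product (see [16]). Let $G_0$ be an instance of (A) with $e$ edges. A vertex of $G_1$ is an edge of $G_0$ together with a proper 3-coloring of its two ends. Two vertices are adjacent if they assign different colors to a common end. Thus, $G_1$ has $6e$ vertices.

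If $G_0$ has a proper 3-coloring, the six permutations of its colors partition $G_1$ into six independent sets. Conversely, an independent set of $G_1$ uses each edge of $G_0$ at most once, and it extends to a 3-coloring that is proper on the edges used. In the second case of (A), we therefore have $\alpha(G_1)\le(1-\gamma)e$.

Put $\eta=1/\lceil2/\varepsilon\rceil$, and choose $t$ so that $2(1-\gamma)^t\le\eta$. Let $G$ be the graph on $t$-tuples of vertices of $G_1$ in which two tuples are adjacent if they are adjacent in some coordinate. Put $N=(6e)^t$, $s=6^t$, and $h=s+1$.

In the first case, coordinatewise coloring gives $\chi(G)\le s$. In the second, every projection of an independent set is independent. Hence $\alpha(G)\le(1-\gamma)^tN/s$, and
$$h\,\alpha(G)/N\le\eta.\tag{13}$$

Choose a multiple $L$ of $1/\eta$ such that $L\ge2h/\eta$ and $\tau\le\eta$. Let $T_1$ contain one object for every triple (word, position, vertex). Let $T_2$ contain $(1+\eta)LN$ objects for every word. Then
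$$m_1=h^LLN,\qquad m_2=(1+\eta)m_1.$$
The numbers $t,h,L$ depend only on $\varepsilon$, so the table is constructed in polynomial time.

In the first case, $\operatorname{opt}(T)=r$ by Proposition 4. In the second, (12) gives $\Lambda\le\tau m_1\le\eta m_1$. Also, $\beta=h^L\alpha(G)$, so $Lh\beta\le\eta m_1$ by (13). Since $r\ge2m_1$, inequality (10) yields
$$\operatorname{opt}(T)\le(1+3\eta)m_1\le(1/2+\varepsilon)r.$$

Finally, Proposition 2 provides a certificate of polynomial length for the existence of an error-free algorithm. ∎

If $\operatorname{opt}(T)=r$, there are no isolated objects, and Theorem 2(ii) gives at least $\max(m_1,m_2)$ correct answers. The next theorem shows that even a small power of $r$ cannot be added to this guarantee.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$, and consider the pairs $(Z,T)$ with $\operatorname{opt}(T)=r$ and $\max(m_1,m_2)\le(1/2+\varepsilon)r$. Unless NP = ZPP, no deterministic polynomial procedure constructs, for all such pairs with sufficiently large $r$, an algorithm recognizing more than $\max(m_1,m_2)+r^\varepsilon$ control objects.*

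**Proof.** Let $G$ be an instance of (B) with $\delta=\varepsilon/4$. We may assume that $N$ is large, since graphs of bounded size can be examined directly. Put $\eta=\varepsilon/2$. Let $h$ be the least power of two exceeding $N^\delta$, and put $s=h-1$. Let $L$ be the least power of two that is at least $12h\eta^{-2}\ln N$. Then Proposition 6 applies with $\tau\le1/N$.

Let $T_1$ contain one object for each vertex of $G$, and let $T_2$ contain $m_2=\lceil(1+\eta)^2N\rceil$ objects. Choose all words and positions uniformly and independently. For large $N$, we have $m_1\le m_2\le(1/2+\varepsilon)r$. If $\chi(G)\le N^\delta$, then $\operatorname{opt}(T)=r$ for every outcome, by Proposition 4.

We next bound $\Lambda$. Fix $H$ and $b$, and let $X$ and $Y$ be the two cardinalities in (9). They are independent binomial variables with parameters $(N,p^*)$ and $(m_2,p)$, where $p^*\le(1+\eta)p+1/N$ by (12). Consequently,
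$$\mathbb E(1+\eta)^{X-Y}=(1+\eta p^*)^N\Bigl(1-\frac{\eta p}{1+\eta}\Bigr)^{m_2}\le\exp\bigl(\eta Np^*-\eta(1+\eta)Np\bigr)\le\exp\eta<2.\tag{14}$$

The threshold sets are counted by Chow's argument [18]. Such a set $H$ is determined by the $Lh$ numbers $|\{u\in H:u_j=i\}|$. Indeed, suppose that $H'$ has the same numbers, and let $f(u)=\sum_jW_{j,u_j}-\theta$ define $H$. Then $|H|=|H'|$, and the sums of $f$ over $H$ and $H'$ agree. Hence its sums over $H\setminus H'$ and $H'\setminus H$ agree. The terms of the first sum are positive and those of the second are nonpositive. Thus, $H\subseteq H'$, and so $H=H'$.

It follows that the number of pairs $(H,b)$ is at most $M=(h^L+1)^{Lh+1}$. By (14), Markov's inequality, and the union bound, with probability at least $1/2$,
$$\Lambda\le\frac{\ln(4M)}{\ln(1+\eta)}=O(L^2h\log h)=O(N^{3\delta}\log^3N).$$

If $\alpha(G)\le N^\delta$, then $\beta\le N^\delta$, because the objects of $T_1$ carry distinct vertices. Hence $Lh\beta=O(N^{3\delta}\log N)$. Since $3\delta<\varepsilon$, inequality (10) shows that, with probability at least $1/2$,
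$$\operatorname{opt}(T)\le m_2+N^\varepsilon\le m_2+r^\varepsilon.$$

Suppose that the procedure in the statement exists. Run it on the constructed table for its polynomial time bound. Accept $G$ if the output is an algorithm of the family recognizing more than $m_2+r^\varepsilon$ control objects. Graphs with $\chi(G)\le N^\delta$ are always accepted, and graphs with $\alpha(G)\le N^\delta$ are rejected with probability at least $1/2$. By (B), NP $\subseteq$ coRP, which implies NP = ZPP. ∎

## 6. ON WEIGHTS OF ARBITRARY SIGN

Nonnegativity means that a conjunction may vote only for its own class. Both the isolation criterion and the lower bounds depend on this condition. The proof below uses the relation between nearest neighbors and admissible conjunctions noted in [19].

**Proposition 7.** *If negative weights of conjunctions are permitted, then, for every block $T$, an error-free algorithm with at most $r$ conjunctions of nonzero weight can be constructed in polynomial time.*

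**Proof.** For $x\in T$, let $a(x)$ be a nearest training object in the Hamming metric, and let $d(x)$ be the distance to it. Let $Q_x$ have the interval $[a(x),x]$. Every point of this interval other than $a(x)$ is closer to $x$ than $a(x)$ is, so it is not a training object. Hence $Q_x$ is admissible for the class of $a(x)$.

If $Q_x$ covers a control object $y\ne x$, then $y$ is closer to $a(x)$ than $x$ is, and so $d(y)<d(x)$. When $T$ is ordered by $d$, the matrix $(\sigma_{Q_x}(y))_{x,y\in T}$ is therefore triangular with diagonal entries $\pm1$. The system
$$\sum_{x\in T}w_x\,\sigma_{Q_x}(y)=1,\qquad y\in T,$$
has an integer solution, found by substitution. The construction of Proposition 1 turns it into the required algorithm. ∎
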